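# When Superlinear Convergence Forces Consistency: Almost Everywhere Limits of Quasi-Newton Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis and Moré showed that an iteration

$$x_{k+1}=x_k-B_k^{-1}F(x_k)$$

can converge superlinearly to a regular zero $x^*$ of $F$ even though $B_k$ does not converge to $F'(x^*)$. An example of Powell shows that this happens for the Davidon–Fletcher–Powell (DFP) method. We give conditions under which such behavior is exceptional.

The main theorem covers a general class of secant updates and every $C^1$ mapping whose Jacobian is not constant on any set of positive measure. For almost every $(x_0,B_0)$ it gives the following. If $x_k\to x^*$ Q-superlinearly and $B_k$ tends to a nonsingular matrix $B_\infty$ at which the update is defined, then $I-B_\infty^{-1}F'(x^*)$ is nilpotent.

As an application, let $f$ be uniformly convex, and let it either be real analytic or have a Hölder continuous Hessian that is not constant on any set of positive measure. Then the matrices of the BFGS method with backtracking converge to the Hessian at the minimizer, for almost every pair of a starting point and a positive definite starting matrix. The same holds for DFP with unit steps, for almost every pair near the minimizer and its Hessian. For nonquadratic analytic $f$ in two or more variables, the exceptional set in this local result has Hausdorff codimension exactly one.

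## 1. Introduction

We study quasi-Newton iterations

$$x_{k+1}=x_k-\lambda_kB_k^{-1}F(x_k),\qquad k=0,1,\ldots, \tag{1.1}$$

for a zero $x^*$ of a mapping $F$ in $R^n$ with $F'(x^*)$ nonsingular. The iteration is *consistent* if $B_k\to F'(x^*)$. When $\lambda_k=1$ and $x_k\to x^*$, consistency implies Q-superlinear convergence. Dennis and Moré [6, Theorem 2.2] proved that in this situation Q-superlinear convergence is equivalent to the weaker condition

$$\lim_{k\to\infty}\frac{\|[B_k-F'(x^*)]s_k\|}{\|s_k\|}=0,\qquad s_k=x_{k+1}-x_k. \tag{1.2}$$

They verified (1.2) for the principal updates and showed that a suitable norm of $B_k-F'(x^*)$ has a limit. They also reported an example of Powell in which the DFP method is not consistent. In examples of that type the iterates never leave a proper subspace, which leaves open whether inconsistency is typical.

Ge and Powell [8] later proved convergence of the DFP and BFGS matrices with unit steps, and identified the limit for strictly convex quadratics. Stoer [14] extended the convergence theorem to the restricted Broyden class. For nonquadratic functions, convergence to the Hessian has been obtained by assuming that the steps keep spanning the space; see Conn, Gould and Toint [5] for the symmetric rank-one update and Boggs and Tolle [1] for rank-two updates. It has also been obtained by changing the algorithm. Rodomanov and Nesterov [13] and Kumada, Marumo and Takeda [11] update along specially chosen directions, using second derivatives.

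The purpose of this paper is to show that the classical methods need neither device. On the functions described in the abstract they are consistent for Lebesgue almost every $(x_0,B_0)$. This holds globally for BFGS with backtracking, and locally for DFP with unit steps.

The reason appears when two sequences are compared. If $I-B_k^{-1}F'(x^*)$ keeps a nonzero eigenvalue, then a perturbation in the corresponding direction can decay only linearly. The original and the perturbed sequence therefore cannot both converge at a uniformly superlinear rate. We make this precise with invariant cones, as in the Hadamard–Perron theorem [10], and then pull the resulting thin sets back to the starting data. Lee, Simchowitz, Jordan and Recht [12] used the same overall plan to show that gradient descent avoids strict saddle points. The stable manifold theorem does not apply here, because the quasi-Newton map is in general discontinuous at $x^*$. Nor is that map a diffeomorphism.

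Section 2 contains the general theorem. In Section 3 we apply it to DFP, BFGS and their convex combinations. Section 4 treats other updates and quadratic functions, and shows that the exceptional set is present for every function of two or more variables. We close with some remarks on what remains open.

## 2. Superlinear Convergence and the Limits of the Matrices

We use the Euclidean norm and the induced matrix norm. Throughout, $D\subset R^n$ is open, $F:D\to R^n$ is continuously differentiable, $F(x^*)=0$, and $A=F'(x^*)$ is nonsingular. We translate so that $x^*=0$.

Let $\mathcal L$ be either the space of all real matrices of order $n$ or the space of symmetric ones. In the second case $F'(x)$ is assumed symmetric on $D$. A pair $(x_0,B_0)\in D\times\mathcal L$ is called a *start*. Put $N=n+\dim\mathcal L$. A *null set* is a set of Lebesgue measure zero.

We consider updates

$$B_{k+1}=B_k+\Delta(s_k,y_k,w_k),\qquad y_k=F(x_{k+1})-F(x_k),\quad w_k=B_ks_k=-\lambda_kF(x_k). \tag{2.1}$$

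Here $\Delta$ is a real analytic map into $\mathcal L$, defined on an open cone $\Gamma\subset\{(s,y,w):s\ne0\}$, and

$$\Delta(ts,ty,tw)=\Delta(s,y,w)\ \ (t>0),\qquad \Delta(s,y,w)s=y-w,\qquad \Delta(s,w,w)=0 .$$

The DFP, BFGS, Broyden and Powell symmetric Broyden updates all have this form.

Let $T_\lambda$ be the map $(x_k,B_k)\mapsto(x_{k+1},B_{k+1})$ given by (1.1) and (2.1) with $\lambda_k=\lambda>0$. It is a $C^1$ map on an open subset of $D\times\mathcal L$. A *run* is an infinite sequence generated by such maps.

A matrix $B\in\mathcal L$ is *admissible* if it is nonsingular and $(s,As,Bs)\in\Gamma$ for all $s\neq0$. The admissible matrices form an open set. We write

$$M_k=I-B_k^{-1}A .$$

Let $\mathcal K$ be a compact set of admissible matrices and let $\eta>0$. A *$(\mathcal K,\eta)$-run* is a run such that, for every $k\ge0$,

$$\lambda_k=1,\qquad B_k\in\mathcal K,\qquad \|x_k\|\le\eta,\qquad \|x_{k+1}\|\le\eta\|x_k\|.$$

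Put $\omega=\eta+\sup_{\|x\|\le\eta}\|F'(x)-A\|$, which tends to zero with $\eta$. We first compare two such runs.

**Lemma 2.1.** For each $\mathcal K$ there is a constant $C$ such that the following holds for all sufficiently small $\eta$. Given two $(\mathcal K,\eta)$-runs $(x_k,B_k)$ and $(\tilde x_k,\tilde B_k)$, set

$$u_k=x_k-\tilde x_k,\qquad \rho_k=\max\{\|x_k\|,\|\tilde x_k\|\},\qquad \beta_k=\rho_k\|B_k-\tilde B_k\|.$$

Then

$$\|u_{k+1}-M_ku_k\|\le C\beta_k+C\omega\|u_k\|, \tag{2.2}$$

$$\beta_{k+1}\le C\eta\,(\|u_k\|+\beta_k), \tag{2.3}$$

$$\|M_{k+1}-M_k\|\le C\eta. \tag{2.4}$$

*Proof:* Inequality (2.2) follows from

$$u_{k+1}=u_k-B_k^{-1}[F(x_k)-F(\tilde x_k)]+(\tilde B_k^{-1}-B_k^{-1})F(\tilde x_k),$$

since $\|F(x_k)-F(\tilde x_k)-Au_k\|\le\omega\|u_k\|$ and $\|F(\tilde x_k)\|\le C\rho_k$.

Let $z=(s_k,y_k,w_k)$, and define $\tilde z$ likewise. The points $z/\|s_k\|$ and $\tilde z/\|\tilde s_k\|$ are within $\omega$ of the compact set

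$$\{(e,Ae,Be):\|e\|=1,\ B\in\mathcal K\}\subset\Gamma .$$

Fix a compact neighborhood of this set in $\Gamma$. The map $\Delta$ is Lipschitz there.

By (2.2),

$$\|z-\tilde z\|\le C(\|u_k\|+\|u_{k+1}\|)\le C(\|u_k\|+\beta_k).$$

By symmetry we may suppose that $\rho_k=\|x_k\|$, so that $\|s_k\|\ge\rho_k/2$. Then

$$\frac z{\|s_k\|}-\frac{\tilde z}{\|\tilde s_k\|}=\frac{z-\tilde z}{\|s_k\|}+\frac{\tilde z}{\|\tilde s_k\|}\cdot\frac{\|\tilde s_k\|-\|s_k\|}{\|s_k\|}$$

has norm at most $C\|z-\tilde z\|/\rho_k$. The homogeneity of $\Delta$ now gives

$$\|B_{k+1}-\tilde B_{k+1}\|\le\|B_k-\tilde B_k\|+C(\|u_k\|+\beta_k)/\rho_k .$$

Multiplying by $\rho_{k+1}\le\eta\rho_k$ proves (2.3).

Finally, $\|y_k-w_k\|=\|F(x_{k+1})\|\le C\eta\|s_k\|$ and $\Delta(s_k,w_k,w_k)=0$. Hence $\|B_{k+1}-B_k\|\le C\eta$, which implies (2.4). ∎

The sensitivity of the update to $x_k$ is of order $1/\rho_k$. The weight in $\beta_k$ cancels this factor, and the fast convergence supplies the small factor in (2.3).

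**Lemma 2.2.** Let $\mathcal K$ and $\kappa\in(0,1]$ be given. For $\eta>0$, let $\mathcal S$ be the set of starts of the $(\mathcal K,\eta)$-runs that satisfy

$$\|M_0^n\|\ge\kappa,\qquad \|M_k^{2n}v\|\ge\kappa\|M_k^nv\|-\eta\|v\|\quad(k\ge0,\ v\in R^n). \tag{2.5}$$

If $\eta$ is sufficiently small, then $\mathcal S$ lies in finitely many Lipschitz graphs, each over the hyperplane orthogonal to some vector $(e,0)\in R^n\times\mathcal L$.

*Proof:* Take two such runs, and suppose that for some $k$

$$\beta_k\le\sqrt\omega\,\|u_k\|,\qquad \|M_k^nu_k\|\ge\tfrac\kappa2\|u_k\|. \tag{2.6}$$

Applying (2.2) and (2.3) repeatedly gives $\|u_{k+j}\|\le C\|u_k\|$ and $\beta_{k+j}\le C\omega\|u_k\|$ for $1\le j\le n$. Together with (2.2) and (2.4), this yields

$$\|u_{k+n}-M_k^nu_k\|\le C\sqrt\omega\,\|u_k\|.$$

For small $\eta$ it follows that

$$\|u_{k+n}\|\ge\tfrac\kappa4\|u_k\|,\qquad \beta_{k+n}\le\frac{4C\omega}{\kappa}\|u_{k+n}\|\le\sqrt\omega\,\|u_{k+n}\|.$$

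Moreover, by (2.4) and (2.5),

$$\begin{aligned}\|M_{k+n}^nu_{k+n}\|&\ge\|M_k^{2n}u_k\|-C\sqrt\omega\,\|u_k\|\\&\ge\kappa\|u_{k+n}\|-C'\sqrt\omega\,\|u_k\|\ \ge\ \tfrac\kappa2\|u_{k+n}\|.\end{aligned}$$

So (2.6) holds again at $k+n$.

If (2.6) holds at $k=0$, we therefore have

$$(\kappa/4)^j\|u_0\|\le\|u_{jn}\|\le2\eta^{jn}\qquad\text{for all }j.$$

For $\eta<\kappa/4$ this forces $u_0=0$. Since $\rho_0\le\eta\le\sqrt\omega$, two distinct points of $\mathcal S$ cannot satisfy both

$$\|B_0-\tilde B_0\|\le\|u_0\|\quad\text{and}\quad\|M_0^nu_0\|\ge\tfrac\kappa2\|u_0\|. \tag{2.7}$$

The matrices $M_0^n$ are uniformly bounded. Hence there is a finite set of unit vectors such that each point of $\mathcal S$ has $\|M_0^ne\|\ge3\kappa/4$ for some $e$ in this set. Divide $\mathcal S$ into pieces according to $e$.

Within one piece, (2.7) would hold for any difference of two points that makes a sufficiently small angle with $\pm(e,0)$. These angles are therefore bounded below. This means that the piece lies in a Lipschitz graph over $(e,0)^\perp$. ∎

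We fix such an $\eta$ for each $\mathcal K$ and $\kappa$, and denote the resulting set by $\mathcal S(\mathcal K,\kappa)$.

Lemma 2.2 describes the late part of a run. To return to its beginning we use the condition

$$F'\text{ is not constant on any subset of }D\text{ of positive measure}. \tag{2.8}$$

This holds if $D$ is connected and $F$ is real analytic but not affine. It also holds if $F\in C^2$ and $F''\ne0$ almost everywhere.

**Lemma 2.3.** Assume (2.8) and let $\lambda>0$. Then the derivative of $T_\lambda$ is nonsingular almost everywhere, and the preimage under $T_\lambda$ of a null set is null. If $F$ is also real analytic, the preimage of a set of Hausdorff dimension at most $N-1$ has dimension at most $N-1$.

*Proof:* Write $(x_+,B_+)=T_\lambda(x,B)$, and let $(\dot x,\dot B)$ lie in the kernel of the derivative. Differentiating the secant equation $B_+(x_+-x)=F(x_+)-F(x)$, with $\dot x_+=0$ and $\dot B_+=0$, gives

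$$[B_+-F'(x)]\dot x=0. \tag{2.9}$$

The correction $B_+-B$ is a function of $x$ and $x_+$ alone, so $\dot x=0$ implies $\dot B=0$. Thus the derivative is nonsingular wherever $B_+-F'(x)$ is.

Fix $x$ with $F(x)\neq0$, and put $r(s)=F(x+s)-F(x)-F'(x)s$. The derivative of a $C^1$ map vanishes almost everywhere on its zero set. Since $r'(s)=F'(x+s)-F'(x)$, condition (2.8) shows that $r(s)\ne0$ for almost every $s$.

The map $B\mapsto s=-\lambda B^{-1}F(x)$ is a submersion, and its level sets are open subsets of the affine spaces $\{B\in\mathcal L:Bs=-\lambda F(x)\}$. The correction $\Delta$ is constant on such a space. As $B$ ranges over it, $B+\Delta-F'(x)$ ranges over

$$\{E\in\mathcal L:Es=r(s)\}.$$

If $r(s)\ne0$, this set contains a nonzero multiple of a symmetric orthogonal matrix. So $\det[B+\Delta-F'(x)]$ is a nonzero polynomial on the affine space. Fubini's theorem, applied first in local coordinates for the submersion and then in $x$, shows that the critical set of $T_\lambda$ is null.

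The complement of the critical set is covered by countably many open sets on which $T_\lambda$ is a $C^1$ diffeomorphism. This proves the assertion about null sets. In the analytic case the critical set is the zero set of an analytic function that vanishes on no open set. It therefore has dimension at most $N-1$, and the last assertion follows in the same way. ∎

Fix a countable set $\Lambda$ of positive numbers containing 1, such as the positive rationals or the powers of a backtracking factor. A *$\Lambda$-run* is a run with $\lambda_k\in\Lambda$ for all $k$ and $\lambda_k=1$ for all large $k$. The rule that selects $\lambda_k$ is immaterial.

**Theorem 2.4.** Assume (2.8). There is a null set $\mathcal N$ of starts, of Hausdorff dimension at most $N-1$ if $F$ is real analytic, with the following property. Suppose that a $\Lambda$-run starts outside $\mathcal N$ and that

(i) $x_k\to x^*$ Q-superlinearly;

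(ii) $\{B_k\}$ is bounded and all its limit points are admissible;

(iii) all limit points of $\{M_k\}$ have the same number $d$ of nonzero eigenvalues, counted with algebraic multiplicity.

Then $d=0$. Moreover, no composition of maps $T_\lambda$, $\lambda\in\Lambda$, takes a start outside $\mathcal N$ into $\{x^*\}\times\mathcal L$.

*Proof:* Choose increasing compact sets $\mathcal K_j$ of admissible matrices whose interiors cover all admissible matrices. Let $\mathcal N$ consist of the starts that some finite composition of maps $T_\lambda$, $\lambda\in\Lambda$, takes into $\{x^*\}\times\mathcal L$ or into one of the sets $\mathcal S(\mathcal K_j,1/i)$. There are countably many compositions and countably many such sets. By Lemmas 2.2 and 2.3, $\mathcal N$ has the stated size.

Consider a $\Lambda$-run satisfying (i)–(iii) with $d\ge1$, and let $\Omega$ be the compact set of limit points of $\{M_k\}$. For $M\in\Omega$, the matrices $M^n$ and $M^{2n}$ have rank $d$ and the same kernel. The $d$-th largest singular value of $M^{2n}$ is continuous and positive on $\Omega$. Hence there is $\kappa=1/i$ such that

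$$\|M^n\|\ge2\kappa,\qquad\|M^{2n}v\|\ge\kappa\|M^nv\|\qquad(M\in\Omega,\ v\in R^n).$$

Choose $j$ so that $B_k\in\mathcal K_j$ for large $k$, and let $\eta$ be the number fixed for $\mathcal K_j$ and $\kappa$. By (i), every sufficiently late tail of the run is a $(\mathcal K_j,\eta)$-run. It also satisfies (2.5), because the distance from $M_k$ to $\Omega$ tends to zero. Thus $(x_k,B_k)\in\mathcal S(\mathcal K_j,\kappa)$ for large $k$, and the run starts in $\mathcal N$. ∎

Condition (iii) is automatic when the matrices converge, and this gives a converse to the classical consistency theorem.

**Corollary 2.5.** Assume (2.8). Let a $\Lambda$-run start outside $\mathcal N$, with $x_k\to x^*$ and $B_k\to B_\infty$, where $B_\infty$ is admissible. If $x_k$ converges Q-superlinearly, then $I-B_\infty^{-1}A$ is nilpotent. If $\mathcal L$ is the space of symmetric matrices and $A$ is positive definite, then $x_k$ converges Q-superlinearly if and only if $B_\infty=A$.

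*Proof:* The first assertion follows from Theorem 2.4. In the second case $I-B_\infty^{-1}A$ is similar to the symmetric matrix $I-A^{1/2}B_\infty^{-1}A^{1/2}$, so it is nilpotent only if it is zero. Conversely, $B_\infty=A$ implies (1.2). ∎

## 3. Consistency of the DFP and BFGS Methods

In this section $F=\nabla f$ with $f\in C^2(D)$, the matrix $A$ is positive definite, and

$$\|F'(x)-A\|\le L\|x-x^*\|^p \tag{3.1}$$

near $x^*$, for some $p>0$. For a fixed $\phi\in[0,1]$ we take

$$\Delta(s,y,w)=\frac{yy^T}{y^Ts}-\frac{ww^T}{w^Ts}+\phi\,(w^Ts)\,qq^T,\qquad q=\frac y{y^Ts}-\frac w{w^Ts}, \tag{3.2}$$

on $\Gamma=\{y^Ts>0,\ w^Ts>0\}$. The value $\phi=0$ gives BFGS and $\phi=1$ gives DFP.

The admissible matrices are the positive definite ones. We take $B_0$ positive definite, and the update preserves this property. The method is invariant under linear changes of variables, so in the proofs we assume $A=I$.

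Let $\mu_1(B)\le\dots\le\mu_n(B)$ be the eigenvalues of $B$, and put

$$\psi(B)=\operatorname{tr}B-\log\det B-n\ge0,\qquad \sigma_k=L\max\{\|x_k\|,\|x_{k+1}\|\}^p .$$

The next lemma collects known ideas: Fletcher's monotonicity of the eigenvalues [7], and the potential $\psi$ of Byrd and Nocedal [3]. Its consequence (1.2) is also known for these updates [6, 9]. We include the short proof.

**Lemma 3.1.** Let $A=I$. Suppose that $x_k$ and $x_{k+1}$ lie in a ball about $x^*$ on which (3.1) holds, and that $\sigma_k\le1/2$. Then, for every $i$,

$$e^{-4\sigma_k}\min\{\mu_i(B_k),1\}\le\mu_i(B_{k+1})\le e^{4\sigma_k}\max\{\mu_i(B_k),1\}. \tag{3.3}$$

If $B_k$ lies in a given compact set of positive definite matrices, then

$$\psi(B_{k+1})\le\psi(B_k)-c\,\frac{\|(B_k-I)s_k\|^2}{\|s_k\|^2}+C\sigma_k, \tag{3.4}$$

where $c,C>0$ depend only on that set.

*Proof:* First suppose that $y=s$. By scaling and rotating we may take $s=e_1$. Then

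$$B=\begin{pmatrix}a&b^T\\ b&G\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&S+\phi\,bb^T/a\end{pmatrix},\qquad S=G-bb^T/a .$$

The matrices $G$ and $S^{-1}$ are principal submatrices of $B$ and $B^{-1}$, and $S\preceq S+\phi\,bb^T/a\preceq G$. By Cauchy's interlacing theorem, the $i$-th eigenvalue of the lower block of $B_+$ lies in $[\mu_i(B),\mu_{i+1}(B)]$. After inserting the eigenvalue 1, we find that $\mu_i(B_+)$ lies between $\mu_i(B)$ and 1. Also,

$$\psi(B)-\psi(B_+)=(a-1-\log a)+(1-\phi)\frac{\|b\|^2}a+\log\Big(1+\phi\,\frac{b^TS^{-1}b}a\Big).$$

On a compact set this is at least $c[(a-1)^2+\|b\|^2]=c\|(B-I)s\|^2$.

In general $y_k=Js_k$, where $J=\int_0^1F'(x_k+ts_k)\,dt$ and $\|J-I\|\le\sigma_k$. By invariance, the eigenvalue statement just proved applies to $J^{-1}B_k$ and $J^{-1}B_{k+1}$. Since $e^{-2\sigma_k}I\preceq J\preceq e^{2\sigma_k}I$, we obtain (3.3). Replacing $y_k$ by $s_k$ changes $B_{k+1}$ by $O(\sigma_k)$, which gives (3.4). ∎

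We now use the summability hypothesis of [6],

$$\sum_k\|x_k-x^*\|^p<\infty. \tag{3.5}$$

**Theorem 3.2.** Let $F$ satisfy (2.8) and the assumptions of this section, and let $\phi\in[0,1]$. Then every $\Lambda$-run that starts outside the null set $\mathcal N$ and satisfies (3.5) has $B_k\to\nabla^2f(x^*)$.

*Proof:* By (3.3), for large $k$,

$$|\log\mu_i(B_{k+1})|\le|\log\mu_i(B_k)|+4\sigma_k .$$

Since $\sum\sigma_k<\infty$, each sequence $|\log\mu_i(B_k)|$ has a finite limit $\ell_i$. So the $B_k$ remain in a compact set of positive definite matrices. Every limit point of $M_k=I-B_k^{-1}$ has exactly $d$ nonzero eigenvalues, where $d$ is the number of nonzero $\ell_i$.

Summing (3.4) gives (1.2), and hence Q-superlinear convergence. Theorem 2.4 now shows that $d=0$. All eigenvalues of the symmetric matrices $B_k$ therefore tend to 1. ∎

It remains to verify (3.5) and the eventual use of unit steps for the usual implementations.

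For unit steps, suppose that $A=I$, that the eigenvalues of $B_0$ lie in $[3/4,3]$, and that $\|x_0\|$ is small. We have

$$x_{k+1}=(I-B_k^{-1})x_k+O(\|x_k\|^{1+p}).$$

Induction with (3.3) shows that the iteration is defined until it reaches $x^*$, if it ever does, and that

$$\mu_i(B_k)\in[2/3,4],\qquad\|x_{k+1}\|\le0.8\|x_k\|,\qquad\sum_k\sigma_k=O(\|x_0\|^p). \tag{3.6}$$

This is the familiar bounded deterioration argument of [2].

For line searches, put $d_k=-B_k^{-1}F(x_k)$ and fix $0<c_1<1/2$ and $c_1<c_2<1$. The Armijo and curvature conditions are

$$f(x_k+\lambda d_k)\le f(x_k)+c_1\lambda F(x_k)^Td_k, \tag{3.7}$$

$$F(x_k+\lambda d_k)^Td_k\ge c_2F(x_k)^Td_k. \tag{3.8}$$

We call $f$ *uniformly convex* if $D=R^n$ and $\nabla^2f\succeq mI$ for some $m>0$.

**Theorem 3.3.** Let $F=\nabla f$ satisfy (2.8) and the assumptions of this section. Then $x_k\to x^*$ and $B_k\to\nabla^2f(x^*)$ in each of the following cases.

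(a) The function $f$ is uniformly convex, $\phi=0$, and $\lambda_k$ is the first of $1,\tau,\tau^2,\ldots$ to satisfy (3.7), where $0<\tau<1$. The conclusion holds for almost every $(x_0,B_0)$ with $B_0$ positive definite.

(b) The function $f$ is uniformly convex, $0\le\phi<1$, and $\lambda_k$ is any positive rational number satisfying (3.7) and (3.8), with $\lambda_k=1$ whenever this is acceptable. The conclusion again holds for almost every $(x_0,B_0)$ with $B_0$ positive definite.

(c) The steps are $\lambda_k\equiv1$, and $0\le\phi\le1$. The conclusion holds for almost every $(x_0,B_0)$ in a neighborhood of $(x^*,A)$.

If $f$ is also real analytic, the exceptional sets have Hausdorff dimension at most $N-1$.

*Proof:* Take $\Lambda$ to be the powers of $\tau$, the positive rationals, or $\{1\}$, respectively, and let the start lie outside $\mathcal N$. By Theorem 2.4 the iteration does not terminate at $x^*$. Case (c) then follows from (3.6) and Theorem 3.2.

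For uniformly convex $f\in C^2$, the iterates converge R-linearly from every $x_0$ and every positive definite $B_0$. This was proved by Byrd and Nocedal [3] for the method in (a), and by Byrd, Nocedal and Yuan [4] for the methods in (b). Thus (3.5) holds.

Lemma 3.1 does not depend on the step lengths. As in the proof of Theorem 3.2, it shows that $\{B_k^{-1}\}$ is bounded and that (1.2) holds. Hence $d_k\to0$ and $F(x_k)+Ad_k=o(\|d_k\|)$. By Taylor's theorem,

$$f(x_k+d_k)-f(x_k)=\big(\tfrac12+o(1)\big)F(x_k)^Td_k,\qquad F(x_k+d_k)^Td_k=o\big(|F(x_k)^Td_k|\big).$$

So $\lambda_k=1$ for large $k$, and Theorem 3.2 applies. ∎

Cases (a) and (b) can also be read as statements about the customary start $(0,I)$. Applying the method to $f(Qx+b)$ from $(0,I)$ is equivalent to applying it to $f$ from $(b,(QQ^T)^{-1})$. The map $Q\mapsto(QQ^T)^{-1}$ is a submersion on the nonsingular matrices. Hence the start $(0,I)$ gives a consistent iteration for almost every affine parametrization of $f$.

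## 4. Extensions

Theorem 2.4 also applies to the other corrections

$$\Delta=\frac{(y-w)s^T+s(y-w)^T}{s^Ts}-\frac{s^T(y-w)}{(s^Ts)^2}\,ss^T, \tag{4.1}$$

$$\Delta=\frac{(y-w)s^T}{s^Ts}. \tag{4.2}$$

The first is the Powell symmetric Broyden update, acting on symmetric matrices. The second is Broyden's update, acting on all matrices. For both, $\Gamma=\{s\neq0\}$ and every nonsingular matrix in $\mathcal L$ is admissible.

**Theorem 4.1.** Assume (2.8) and (3.1). Consider a $\Lambda$-run that starts outside $\mathcal N$, satisfies (3.5), and has $\{B_k^{-1}\}$ bounded.

(a) For the update (4.1), with $F'$ symmetric and $A$ positive definite, $B_k\to A$.

(b) For the update (4.2), if $B_k$ converges to $B_\infty$, then every eigenvalue of $B_\infty^{-1}A$ equals 1.

*Proof:* Put $E_k=B_k-A$ and $P_k=I-s_ks_k^T/s_k^Ts_k$. The two updates give, respectively,

$$E_{k+1}=P_kE_kP_k+O(\sigma_k),\qquad E_{k+1}=E_kP_k+O(\sigma_k).$$

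In either case each singular value of $E_k$ increases by at most $O(\sigma_k)$ at step $k$, and so converges. In the Frobenius norm,

$$\|P_kE_kP_k\|_F^2\le\|E_kP_k\|_F^2=\|E_k\|_F^2-\|E_ks_k\|^2/\|s_k\|^2 .$$

It follows that (1.2) holds. Part (b) is now a case of Corollary 2.5.

In (a), the rank of $B-A$ is the same for all limit points $B$ of $\{B_k\}$. The matrix $I-B^{-1}A$ has this rank and is similar to a symmetric matrix. Hence Theorem 2.4 applies with $d$ equal to the rank, and the rank is zero. ∎

By [2], both (3.5) and the bound on $B_k^{-1}$ hold for unit steps whenever the start is close to $(x^*,A)$.

Condition (2.8) excludes quadratic functions, for which the derivative of $T_\lambda$ is singular everywhere. This is the case in which Ge and Powell [8] identified the limit for DFP and BFGS with unit steps. A modification of Lemma 2.3 covers it for all the methods of Theorem 3.3. If an iteration reaches $x^*$, we regard both sequences as constant from then on.

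**Theorem 4.2.** The almost everywhere conclusions (a)–(c) of Theorem 3.3 also hold for strictly convex quadratics. They therefore hold for every uniformly convex real analytic function.

*Proof:* We may take $F(x)=x$. If $n=1$ then $B_1=A$, so let $n\ge2$. Let $X$ be the set of pairs $(x,B)$ with $x\ne0$ and $B$ positive definite. Condition (2.8) was used only to bound the size of $\mathcal N$, so it suffices to show that $\mathcal N\cap X$ is null.

Let $H\subset X$ be the analytic hypersurface on which 1 is a simple eigenvalue of $B$. Fix $\lambda$, and note that $B_+s=s$. Let $X_\lambda$ be the subset of $X$ on which

$$g=\operatorname{tr}\operatorname{adj}(B_+-I)\cdot s^Tx_+\neq0 .$$

Then $T_\lambda$ maps $X_\lambda$ into $H$.

Suppose that 1 is a simple eigenvalue of $B$. The first factor of $g$ is nonzero when $Bx=x$, because then $B_+=B$. The second factor is the nonzero quadratic form $s^T(I-B/\lambda)s$. By analyticity, $X_\lambda$ has full measure both in $H$ and in $X$.

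By (2.9) and the sentence following it, the kernel of the derivative of $T_\lambda$ has dimension at most one on $X_\lambda$. Hence $T_\lambda:X_\lambda\to H$ is a submersion.

Now fix an image point $(x_+,B_+)$, and let $e$ be a unit vector with $B_+e=e$. Every preimage has the form

$$x=x_+-e/t,\qquad B=B_+-\Delta(e,e,\lambda e-\lambda tx_+),\qquad t\ne0 .$$

The function $\det(B-I)$ is rational in $t$, and it is not identically zero. Indeed, if $\lambda\ne1$, its value at $t=0$ is $\det(B_+-I+(\lambda-1)ee^T)\ne0$. If $\lambda=1$, then $Be=e-tx_+$, and the derivative at $t=0$ is

$$-\operatorname{tr}\operatorname{adj}(B_+-I)\,e^Tx_+\ne0 .$$

So the analytic map $T_\lambda:X_\lambda\cap H\to H$ has finite fibers. Its Jacobian therefore vanishes on no open set, and hence only on a null subset of $H$.

It follows that the preimage under $T_\lambda$ of a null subset of $H$ is null both in $X$ and in $H$. The graphs of Lemma 2.2 are also null in both, since their sections with $B$ fixed are null. By induction on the number of steps, for almost every start in $X$ and all step lengths in $\Lambda$, each $(x_k,B_k)$ lies in $X_{\lambda_k}$ and avoids these graphs. Such a start is not in $\mathcal N$. ∎

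Powell's example relies on a special form of $f$. We now show that no such form is needed, and that the exceptional set is as large as Theorem 3.3 allows.

**Theorem 4.3.** Let $n\ge2$, let $f$ satisfy the assumptions at the beginning of Section 3, and use (3.2) with unit steps. Then every neighborhood of $(x^*,A)$ contains a set of starts of Hausdorff dimension at least $N-1$ with the following property. The iterates converge to $x^*$, possibly in finitely many steps, while $\|B_k-A\|$ stays above a fixed positive constant.

*Proof:* Take $A=I$ and fix $\nu\in(1,2]$, as close to 1 as we wish. The constants below may depend on $\nu$. We choose $\theta>0$ small, and then $\varepsilon>0$ much smaller than $\theta^2$. Consider starts with

$$\|B_0-\operatorname{diag}(\nu,1,\ldots,1)\|<\varepsilon,\qquad0<\|x_0\|<\rho,$$

where $\rho$ is so small that (3.6) holds and $\sum\sigma_k\le\varepsilon$. By (3.3), the $n-1$ smallest eigenvalues of every $B_k$ are within $C\varepsilon$ of 1.

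Let $\nu_k=\mu_n(B_k)$, with unit eigenvector $v_k$ and with $v_0$ near $e_1$. Put

$$t_k=\frac{v_k^Tx_k}{\|x_k\|},\qquad r_k=\frac{\|x_{k+1}\|}{\|x_k\|}.$$

Suppose that $\nu_k\ge(1+3\nu)/4$ and $|t_k|\le\theta$. From $x_{k+1}=(I-B_k^{-1})x_k+O(\sigma_k\|x_k\|)$ we obtain

$$r_k=(1-1/\nu_k)|t_k|+O(\varepsilon)\le C\theta. \tag{4.3}$$

Since $w_k=-F(x_k)$, formula (3.2) gives

$$\nu_{k+1}\ge v_k^TB_{k+1}v_k\ge\nu_k-\frac{(v_k^Tw_k)^2}{w_k^Ts_k}\ge\nu_k-C(t_k^2+\sigma_k)\ge\frac{1+\nu}2 . \tag{4.4}$$

As in Lemma 2.1, $\|B_{k+1}-B_k\|\le Cr_k$. The largest eigenvalue is separated from the others, so we can orient $v_{k+1}$ to have $\|v_{k+1}-v_k\|\le Cr_k$. If $x_{k+1}\ne0$, it follows that

$$r_kt_{k+1}=(1-1/\nu_k)t_k+O(\sigma_k+r_k^2). \tag{4.5}$$

We claim that $\nu_K\ge(1+3\nu)/4$ whenever $|t_k|\le\theta$ for all $k\le K$. We argue by induction on $K$. For $k<K$, relations (4.3) and (4.5) give $|t_k|\le C(\theta r_k+\sigma_k)$. With $R=\sum_{k<K}r_k^2$, inequality (4.4) then yields

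$$\nu_0-\nu_K\le C\theta^2R+C\varepsilon .$$

On the other hand, $(B_k-I)s_k=-x_{k+1}+O(\sigma_k\|x_k\|)$. Summing (3.4) therefore gives

$$cR\le\psi(B_0)-\psi(B_K)+C\varepsilon\le C\max\{\nu_0-\nu_K,0\}+C\varepsilon .$$

For small $\theta$ these two inequalities imply $R\le C\varepsilon$ and $\nu_K\ge\nu-C\varepsilon$, with $C$ independent of $K$. This proves the claim.

Let $U_+$ and $U_-$ be the sets of starts for which there is a first index $K$ with $|t_K|>\theta$, and $t_K$ is positive or negative, respectively. These sets are disjoint.

They are also open. The numbers $t_0,\ldots,t_K$ depend continuously on the start. If $|t_j|=\theta$ for some $j<K$, then (4.3) and (4.5) give

$$t_{j+1}=\operatorname{sign}(t_j)\,[1+O(\theta+\varepsilon/\theta)].$$

So $j=K-1$, and $t_j$ has the sign of $t_K$. Every nearby start therefore first exceeds the threshold with the same sign.

Fix $B_0$ and the last $n-1$ coordinates of $x_0$, with norm in $(0,\rho/2)$. Let the first coordinate range over $[-\rho/2,\rho/2]$. The endpoints of this segment lie in $U_-$ and $U_+$, so some point of it lies in neither set. For that start, the claim and (4.4) give $\nu_k\ge(1+\nu)/2$ throughout the iteration.

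The starts obtained in this way project onto an open subset of a hyperplane. They therefore form a set of dimension at least $N-1$. ∎

For nonquadratic real analytic $f$ and $n\ge2$, the exceptional set in Theorem 3.3(c) thus has Hausdorff dimension exactly $N-1$.

## 5. Concluding Remarks

Condition (1.2) characterizes the superlinear convergence of a single sequence. Theorem 2.4 describes the further constraint that arises when superlinear convergence holds for a set of starts of positive measure. For the symmetric methods and positive definite problems treated here, that constraint is consistency. In particular, under the hypotheses of Theorem 3.3, the limit of the matrix error whose existence was established in [6] is zero for almost every start.

The starting matrix cannot be left out of the phrase "almost every start". If $f(x)=\|x\|^2+\|x\|^4$ with $n\ge2$, and $B_0=I$, then the iterates remain on a line for every $x_0$. On its orthogonal complement $B_k$ equals $I$, whereas $\nabla^2f(0)=2I$.

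Our results concern the limit in exact arithmetic and give no rate for $\|B_k-F'(x^*)\|$. They do not say that $B_k$ is accurate by the time a stopping test is met. A rate valid for almost every start would be of considerable interest.

We have not treated step lengths chosen from an uncountable set, as in an exact line search, or functions whose Hessian is constant on a set of positive measure without being constant everywhere. For Broyden's method we have not determined whether the nilpotent matrix in Theorem 4.1(b) can be nonzero for a set of starts of positive measure.
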